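# Tractability of Approximation by Perceptron Networks: A Proof by Calculus

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given of the Kainen–Kůrková–Sanguineti bound on the worst-case $\mathcal L^2$-error of networks with $n$ Heaviside perceptrons and an odd number $d$ of inputs. The bound is proportional to $k_d\,n^{-1/2}$, where $k_d$ decreases exponentially with $d$. The proof evaluates one integral of a radial function, averages over rotations, and takes a random sample. It uses no transforms, Green's functions, cutoffs, or variational norms. The constant $k_d$ is obtained exactly, and no rate of decay at infinity is required of the target functions. For large $d$, the same argument gives an exponentially smaller constant.**

***Index Terms*—Half-spaces, input dimension, integral representations, perceptron networks, radial functions, worst-case error.**

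## I. Introduction

WHEN a network has many inputs, an error estimate is informative only if its dependence on the input dimension $d$ is known. Kainen, Kůrková, and Sanguineti [1] studied estimates of the form $\xi(d)\kappa(n)$, where $n$ counts the computational units. They singled out the "hyper-tractable" problems, in which $\xi(d)\to0$.

We take as the main theorem of [1] its hyper-tractability result for perceptrons [1, Th. 7], which builds on work of Kainen, Kůrková, and Vogt [2]. For odd $d$, it bounds the $\mathcal L^2(\Omega_d)$-error over a ball of radius $r_d$ in a Sobolev seminorm by

$$k_d\,\lambda(\Omega_d)^{1/2}\,r_d\,n^{-1/2},\qquad k_d:=\frac{2^{1-d}\pi^{1-d/2}d^{d/2}}{\Gamma(d/2)}\sim(\pi d)^{1/2}\Big(\frac{e}{2\pi}\Big)^{d/2}. \tag{1}$$

The proof in [1] passes through variational norms in two ambient spaces and quotes several results. The hardest of them represents the target as an integral of Heaviside functions. Ito [4] obtained this representation for Schwartz functions from the Radon transform. Kůrková, Kainen, and Kreinovich [5] obtained it for compactly supported functions from a formula for the delta function. For the class needed in [1], it was proved in [3] using Green's functions of iterated Laplacians.

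Shorter routes to such formulas are known for more restricted functions. One combines Fourier inversion with the Fourier slice theorem; see, e.g., Mao, Siegel, and Xu [6, Sec. 2]. Another, used by Lyons and Zumbrun [7] for the Cramér–Wold theorem, combines Crofton's measure with repeated applications of Green's identity.

Closest to the present paper are the inversion formulas of Mader [8] and Helgason [9, p. 116], as proved by Antipov and Rubin [10, Sec. 3]. There, spherical means lead to an Abel-type integral depending on a parameter. A polynomial is split off, the remainder is differentiated repeatedly, and the parameter is sent to zero.

These shorter derivations are carried out for infinitely differentiable functions that decrease rapidly. The targets in [1] have only $d$ derivatives and need not be integrable; an example is $(1+\|x\|^2)^{-1}$ for $d\ge3$. So each derivation needs a further approximation argument before it yields (1).

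Our simplification is to differentiate before integrating. On a hyperplane through the origin, the normal derivative of order $2m$ of a radial function $G(\|x\|^2)$ is a constant multiple of $G^{(m)}(\|x\|^2)$. When $d=2m+1$, this hyperplane is a product of $m$ planes, and integration over each plane removes one derivative from $G$. What remains is $G(0)$. The computation applies directly to every target and produces the constant along the way.

The representation itself is not new: Theorem 1 below is essentially Mader's formula with the derivatives taken under the integral sign. Averaging over rotations goes back to Funk and Radon [11]. The relation between integrating out two variables and differentiating in the squared radius underlies Matheron's *montée* and *descente* [12]; see also [13]. The sampling argument is Maurey's [14], used for networks by Barron [15], and the estimate producing the factor $d^{d/2}$ is as in [2]. Our contribution is the short derivation. None of the cited results is assumed in it.

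Section II fixes the notation. Section III proves the representation, and Section IV deduces (1) and two further estimates. Section V closes with some remarks.

## II. Worst-Case Errors and Sets of Target Functions

Throughout, $d=2m+1$ with $m\ge0$ an integer. We write $\lambda$ for Lebesgue measure and $\nu$ for the uniform probability measure on the unit sphere $\mathcal S^{d-1}$. Let $\vartheta$ be the characteristic function of $[0,\infty)$, and let

$$H_d:=\{x\mapsto\vartheta(\omega\cdot x+b)\mid \omega\in\mathcal S^{d-1},\ b\in\mathbb R\}.$$

Linear combinations of at most $n$ elements of $H_d$ form the set $\mathrm{span}_nH_d$. Worst-case error is measured by the *deviation*

$$\delta(S,T)_{\mathcal L^2(\Omega_d)}:=\sup_{f\in S}\,\inf_{h\in T}\|f-h\|_{\mathcal L^2(\Omega_d)},$$

where restriction of the functions to $\Omega_d$ is understood.

*Definition 1:* The set $\mathcal U(\mathbb R^d)$ consists of all real-valued $f\in\mathcal C^d(\mathbb R^d)$ such that $D^\alpha f(x)\to0$ as $\|x\|\to\infty$ whenever $|\alpha|<d$, and

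$$\|f\|_{d,1,\infty}:=\max_{|\alpha|=d}\|D^\alpha f\|_{\mathcal L^1(\mathbb R^d)}<\infty .$$

For $r>0$, let $U_r:=\{f\in\mathcal U(\mathbb R^d)\mid\|f\|_{d,1,\infty}\le r\}$.

The target set $A_r$ of [1] consists of those $f\in U_r$ that have *weakly controlled decay*. This means that, in addition, $D^\alpha f(x)=o(\|x\|^{-d-1-\varepsilon})$ for $|\alpha|=d$ and some $\varepsilon>0$. We shall not need this condition.

Put

$$c_d:=(-\pi)^m\,\frac{(2m)!}{m!}.$$

Since $\Gamma(d/2)=\sqrt\pi\,(2m)!/(4^m m!)$, the constant in (1) is $k_d=d^{d/2}/|c_d|$.

Let $D_\omega:=\omega\cdot\nabla$, and define

$$V(f):=\frac1{|c_d|}\int_{\mathcal S^{d-1}}\|D_\omega^df\|_{\mathcal L^1(\mathbb R^d)}\,d\nu(\omega).$$

In the expansion of $(\omega\cdot\nabla)^d$, the absolute values of the coefficients sum to $\|\omega\|_1^d$, where $\|\omega\|_1:=\sum_i|\omega_i|\le\sqrt d$. Hence

$$V(f)\le\frac{\|f\|_{d,1,\infty}}{|c_d|}\int_{\mathcal S^{d-1}}\|\omega\|_1^d\,d\nu(\omega)\le k_d\,\|f\|_{d,1,\infty}. \tag{2}$$

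## III. Representation by Half-Spaces

We first recover the value of a radial function at its center. Points of $\mathbb R^d$ are written as $p=(z,t)$ with $z\in\mathbb R^{2m}$ and $t\in\mathbb R$.

*Lemma 1:* Let $g\in\mathcal C^d(\mathbb R^d)$ be radial. Suppose that $\partial_t^jg$ vanishes at infinity for $0\le j<d$, and that $\partial_t^dg\in\mathcal L^1(\mathbb R^d)$. Then

$$\int_{\{t\le0\}}\partial_t^dg(p)\,dp=c_d\,g(0).$$

*Proof:* For $m=0$ this is the fundamental theorem of calculus, so let $m\ge1$. The function $G(s):=g(0,\sqrt s)$ is continuous on $[0,\infty)$ and of class $\mathcal C^d$ on $(0,\infty)$. For fixed $z\ne0$, Taylor's formula gives

$$g(z,t)=G(\|z\|^2+t^2)=\sum_{j=0}^m G^{(j)}(\|z\|^2)\,\frac{t^{2j}}{j!}+o(t^{2m})\qquad(t\to0).$$

By uniqueness of Taylor coefficients,

$$\partial_t^{2j}g(z,0)=\frac{(2j)!}{j!}\,G^{(j)}(\|z\|^2),\qquad0\le j\le m. \tag{3}$$

In particular, $G,G',\dots,G^{(m)}$ vanish at infinity.

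Set $I_0:=G(0)$ and $I_j:=\int_{\mathbb R^{2j}}G^{(j)}(\|z\|^2)\,dz$ for $1\le j\le m$. Integrating first in $t$ and using (3), we get

$$\int_{\{t\le0\}}\partial_t^dg(p)\,dp=\int_{\mathbb R^{2m}}\partial_t^{2m}g(z,0)\,dz=\frac{(2m)!}{m!}\,I_m .$$

Next, for $j=m,\dots,1$, polar coordinates in the last two variables give

$$I_j=\int_{\mathbb R^{2j-2}}\pi\int_0^\infty G^{(j)}(\|u\|^2+s)\,ds\,du=-\pi\,I_{j-1}.$$

For $j=1$ the variable $u$ is absent, and we use the continuity of $G$ at $0$. By Fubini's theorem, each of $I_m,\dots,I_1$ inherits absolute convergence from the preceding integral, starting from $\partial_t^dg\in\mathcal L^1$. Thus $I_m=(-\pi)^mg(0)$. ■

Averaging over rotations removes the assumption of symmetry.

*Theorem 1:* Let $d$ be odd and $f\in\mathcal U(\mathbb R^d)$. Then at every point $x\in\mathbb R^d$,

$$f(x)=\frac1{c_d}\int_{\mathcal S^{d-1}}\int_{\mathbb R^d}D_\omega^df(y)\,\vartheta\big(\omega\cdot(x-y)\big)\,dy\,d\nu(\omega). \tag{4}$$

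*Proof:* Let $Q$ be a uniformly (Haar) distributed orthogonal $d\times d$ matrix. Its last column $\omega$ has distribution $\nu$. The function

$$g(p):=\mathbb E\,f(x+Qp)$$

is radial, and $g(0)=f(x)$. The average is over a compact group, so $g\in\mathcal C^d(\mathbb R^d)$ and

$$\partial_t^jg(p)=\mathbb E\,(D_\omega^jf)(x+Qp),\qquad0\le j\le d .$$

For $j<d$ this vanishes at infinity, because $\|x+Qp\|\ge\|p\|-\|x\|$ for all $Q$. For $j=d$ it is integrable by (2). Lemma 1 and Fubini's theorem give

$$c_d\,f(x)=\mathbb E\int_{\{t\le0\}}(D_\omega^df)(x+Qp)\,dp .$$

Substitute $y=x+Qp$. Then $t=\omega\cdot(y-x)$, and (4) follows. ■

## IV. Tractability of Approximation by Perceptrons

Formula (4) expresses $f$ as the mean of a single random perceptron whose output weight has absolute value $V(f)$. This gives the main result.

*Theorem 2:* Let $d$ be odd, $\Omega_d\subset\mathbb R^d$ a set of finite Lebesgue measure, and $n$ a positive integer. For each $f\in\mathcal U(\mathbb R^d)$ there is $f_n\in\mathrm{span}_nH_d$ with

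$$\|f-f_n\|_{\mathcal L^2(\Omega_d)}\le V(f)\,\lambda(\Omega_d)^{1/2}\,n^{-1/2}. \tag{5}$$

Consequently, for every $r_d>0$,

$$\delta(U_{r_d},\mathrm{span}_nH_d)_{\mathcal L^2(\Omega_d)}\le k_d\,\lambda(\Omega_d)^{1/2}\,r_d\,n^{-1/2}. \tag{6}$$

*Proof:* Write $V=V(f)$. If $V=0$, then $f=0$ by (4). Otherwise, draw $n$ independent pairs $(\omega_i,y_i)$ with probability density $|D_\omega^df(y)|/(|c_d|V)$ with respect to $\nu\times\lambda$. Put

$$h_i(x):=V\,\mathrm{sgn}\big(c_d\,D_{\omega_i}^df(y_i)\big)\,\vartheta(\omega_i\cdot x-\omega_i\cdot y_i),\qquad f_n:=\frac1n\sum_{i=1}^nh_i .$$

Then $f_n\in\mathrm{span}_nH_d$ and $|h_i|\le V$. By (4), $\mathbb E\,h_i(x)=f(x)$ for every $x$, so independence gives

$$\mathbb E\,\big(f(x)-f_n(x)\big)^2\le V^2/n .$$

Integrating over $\Omega_d$ shows that some outcome satisfies (5). Now (6) follows from (2). ■

Since $A_{r_d}\subseteq U_{r_d}$, this completes the proof of [1, Th. 7]. The rest of the section treats consequences.

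*Remark 1:* Let $\sigma$ be bounded and measurable, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. By dominated convergence, $\sigma(L(\omega\cdot x+b))\to\vartheta(\omega\cdot x+b)$ in $\mathcal L^2(\Omega_d)$ as $L\to\infty$. So (6) also holds for perceptrons with activation $\sigma$. This includes the continuous nondecreasing sigmoids considered in [1].

The last inequality in (2) replaces an average by a maximum. Estimating the average instead lowers the base of the exponential in (1) from $\sqrt{e/2\pi}=0.657\ldots$ to $0.553\ldots$. Let $\Phi$ be the standard normal distribution function, so that $\Phi(1)=0.841\ldots$.

*Corollary 1:* The bound (6) remains valid with $k_d$ replaced by

$$k_d^*:=2\pi d\,\Big(\frac e{2\pi}\Big)^{d/2}\Phi(1)^d .$$

*Proof:* Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. Its direction has distribution $\nu$ and is independent of its length, and $\mathbb E\|Z\|^d=2^{d/2}\Gamma(d)/\Gamma(d/2)$. Since $s^d\le d!\,e^s$ for $s\ge0$, and $\mathbb E\,e^{|Z_1|}=2\sqrt e\,\Phi(1)$, we have

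$$\int_{\mathcal S^{d-1}}\|\omega\|_1^d\,d\nu(\omega)=\frac{\mathbb E\|Z\|_1^d}{\mathbb E\|Z\|^d}\le d\,\Gamma(d/2)\,(2e)^{d/2}\,\Phi(1)^d .$$

Multiplying by $1/|c_d|=2^{1-d}\pi^{1-d/2}/\Gamma(d/2)$ and using (2) gives $V(f)\le k_d^*\|f\|_{d,1,\infty}$. Apply (5). ■

The estimate for Gaussians in [1, Cor. 6] also follows from (5).

*Corollary 2:* Let $G_d^{\gamma,1}:=\{x\mapsto e^{-\|x-a\|^2}\mid a\in\mathbb R^d\}$. For $d$, $\Omega_d$, and $n$ as in Theorem 2,

$$\delta(G_d^{\gamma,1},\mathrm{span}_nH_d)_{\mathcal L^2(\Omega_d)}\le(2\pi d)^{3/4}\,\lambda(\Omega_d)^{1/2}\,n^{-1/2}.$$

*Proof:* The Hermite polynomial $P_d(t):=(-1)^de^{t^2}\partial_t^de^{-t^2}$ satisfies $\int_{\mathbb R}P_d(t)^2e^{-t^2}dt=\sqrt\pi\,2^dd!$. For $f\in G_d^{\gamma,1}$ and every $\omega\in\mathcal S^{d-1}$, the Cauchy–Schwarz inequality gives

$$\|D_\omega^df\|_{\mathcal L^1(\mathbb R^d)}=\pi^m\int_{\mathbb R}|P_d(t)|\,e^{-t^2}dt\le\pi^m\,(\pi\,2^dd!)^{1/2}.$$

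Moreover, $4^m/\binom{2m}m\le\sqrt{4m+1}$. This follows by induction from $(2m+2)^2(4m+1)\le(2m+1)^2(4m+5)$. Therefore

$$V(f)^2\le2\pi d\;4^m\Big/\binom{2m}m\le2\pi d\sqrt{4m+1}\le(2\pi d)^{3/2},$$

and (5) applies. ■

Table I collects the estimates.

**TABLE I**
BOUNDS $\xi(d)\kappa(n)$ IN $\mathcal L^2(\Omega_d)$ FOR THE DICTIONARY $H_d$, $d$ ODD

| result | target set | $\xi(d)$ | $\kappa(n)$ |
|---|---|---|---|
| Theorem 2 | $U_{r_d}\supseteq A_{r_d}$ | $k_d\,\lambda(\Omega_d)^{1/2}\,r_d$ | $n^{-1/2}$ |
| Corollary 1 | $U_{r_d}\supseteq A_{r_d}$ | $k_d^*\,\lambda(\Omega_d)^{1/2}\,r_d$ | $n^{-1/2}$ |
| Corollary 2 | $G_d^{\gamma,1}$ | $(2\pi d)^{3/4}\,\lambda(\Omega_d)^{1/2}$ | $n^{-1/2}$ |

## V. Remarks

Theorem 1 also proves the representation that [1, Th. 6] quotes from [3]. To see this, slice the inner integral in (4) along the hyperplanes $\omega\cdot y+b=0$. The area of $\mathcal S^{d-1}$ multiplied by $c_d$ equals $2(-1)^m(2\pi)^{d-1}$. So, with respect to surface measure in $\omega$ and Lebesgue measure in $b$, the unit $\vartheta(\omega\cdot x+b)$ receives the weight

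$$\frac{(-1)^m}{2(2\pi)^{d-1}}\int_{\{\omega\cdot y+b=0\}}D_\omega^df(y)\,dy .$$

The proof of Theorem 2 does not need these weights, because it samples a point $y$ and passes the hyperplane through it.

Both (4) and the variance estimate hold at every point $x$. Hence (5) holds in $\mathcal L^2(\mathbb R^d,\rho)$ for any finite Borel measure $\rho$, with $\rho(\mathbb R^d)$ in place of $\lambda(\Omega_d)$. This includes the empirical measure of a data sample.

Finally, the proof shows the role of the parity of $d$: a hyperplane splits into planes exactly when $d$ is odd. As in [1, Th. 7], no claim is made for even $d$.
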